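\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xe}{x^{exact}}
\newcommand{\tol}{\mathit{tol}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title[Sparse Recovery by Fast Flexible LSQR]{Fast Flexible LSQR with Nested
Weights: Optimal Sparse Recovery under Restricted Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flexible Krylov methods use changing diagonal preconditioners to promote
sparsity in linear inverse problems. We give an explicit rule for these
weights under which Fast Flexible LSQR (FaFLSQR) provably recovers sparse
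solutions in a single run, in exact arithmetic. Let the solution have at most
$s$ nonzero entries, let the relative noise level be at most $\varepsilon$, and
let every set of $L$ columns of the matrix have singular values in
$[\sigma,\kappa\sigma]$, where $L\ge C(\kappa^2s+\kappa\log(2/\varepsilon))$
for an absolute constant $C$. Given $s$, $\kappa$ and $\varepsilon$, the method
stops after $O(\kappa\log(2/\varepsilon))$ iterations with an error
proportional to the noise. This is the worst-case order for LSQR with the
support known in advance, and it is optimal. The result remains valid if only a
geometric mean of the largest singular values is bounded. We also prove that
the order $\kappa^2s$ is sharp. If $\kappa$ is large and the conditioning is
assumed only for $L\le c\kappa^2s$, then every algorithm based on matrix-vector
products, even a randomized one, needs a number of products that grows almost
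linearly with $s$ for fixed $\kappa$ and $\varepsilon$.
\end{abstract}

\maketitle

\section{Introduction}
Consider a linear inverse problem
\begin{equation}\label{problem}
Ax\approx b,\qquad b=A\xe+e,\qquad A\in\R^{m\times n},
\end{equation}
where $e$ is noise and $A$ is accessible through products with $A$ and $A^T$.
The matrix may be ill-conditioned or have a large null space. We assume that
$\xe$ is $s$-sparse, that is, it has at most $s\ge1$ nonzero entries.

LSQR \cite{PS} makes no use of sparsity. Flexible methods bring in such prior
information through a diagonal preconditioner that changes in every iteration.
They include Flexible CGLS (FCGLS) \cite{GW}, Flexible LSQR (FLSQR) \cite{CG},
and the Fast Flexible LSQR (FaFLSQR) of Miku\v{s}ov\'a and Hn\v{e}tynkov\'a
\cite{MH}, which needs one long recurrence and produces the same iterates as
FCGLS. Their appeal is that a single Krylov-type run should both find the
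support and solve the problem on it. The evidence for this is mostly
experimental. Convergence results for reweighted hybrid and restarted variants
\cite{GNS,OS} concern the minimization of a penalized functional. We know of no
theorem showing that a flexible LSQR method recovers a sparse solution at the
speed of LSQR.

In compressed sensing, such guarantees are stated through the conditioning of
small column submatrices. We say that $A$ has \emph{restricted condition number
at most $\kappa$ at order $L$} if, for some $\sigma>0$,
\begin{equation}\label{rcn}
\sigma\norm{w}\le\norm{Aw}\le\kappa\sigma\norm{w}
\qquad\text{for all $L$-sparse }w.
\end{equation}
If the support were known, LSQR would reach a relative residual $\varepsilon$
for exact data in $O(\kappa\log(2/\varepsilon))$ iterations. Without the
support, the bounds for hard thresholding methods have the factor $\kappa^2$ in
place of $\kappa$ \cite{JTK,AS}. A restarted accelerated homotopy method has
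the factor $\kappa$, with additional logarithms \cite{LX}. All these bounds
need \eqref{rcn} at an order of at least about $\kappa^2s$.

{\em Key contribution:}
We show that FaFLSQR attains the known-support order of convergence without
restarts or inner solves. Its recurrences are unchanged, but the usual weights
$\abs{x_{k-1}}$ are replaced by weights that are large on a growing index set.
Two results together determine when such convergence is possible.
\begin{itemize}
\item If \eqref{rcn} holds with $L\ge C(\kappa^2s+\kappa\log(2/\varepsilon))$
and $\norm{e}\le\varepsilon\norm{b}$, then the method, given $s$, $\kappa$ and
$\varepsilon$, has error at most $5\varepsilon\norm{b}/\sigma$ after
$O(\kappa\log(2/\varepsilon))$ iterations (Theorem~\ref{main}). The upper bound
in \eqref{rcn} can be weakened to a bound on a geometric mean of singular
values. The method therefore profits from outliers and from spectral decay.
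\item If \eqref{rcn} is assumed only for $L\le c\kappa^2s$ and $\kappa$ is
large, then no algorithm has a bound on the number of products that is
independent of $s$ (Theorems~\ref{lowerdet} and~\ref{lowerrand}). No complexity
assumption is used, and randomized algorithms are included.
\end{itemize}

Section 2 recalls FaFLSQR. Section 3 introduces the weights and proves the
recovery theorem. Section 4 compares it with other algorithms and gives the
lower bounds, and section 5 concludes. Two proofs are placed in the appendix.
We work in exact arithmetic. Norms without a subscript are Euclidean or
spectral, and logarithms are natural.

\section{Flexible preconditioning of LSQR}
Let $x_0=0$, $v_0=0$ and $\beta_1u_1=b$ with $\norm{u_1}=1$. We write $P_k$ for
the matrix denoted by $M_k^{-1}$ in \cite{MH}, and we allow it to be positive
semidefinite. Step $k$ of FaFLSQR is
\begin{gather}
\tilde v_k=A^Tu_k-\beta_kv_{k-1},\label{short}\\
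\alpha_k=(\tilde v_k,P_k\tilde v_k)^{1/2},\qquad v_k=\tilde v_k/\alpha_k,
\qquad z_k=P_kv_k,\label{scale}\\
\beta_{k+1}u_{k+1}=Az_k-\sum_{j=1}^k(u_j,Az_k)u_j,\qquad
x_k=\argmin_{x\in\spn\{z_1,\dots,z_k\}}\norm{b-Ax},\label{long}
\end{gather}
where $\beta_{k+1}\ge0$ normalizes $u_{k+1}$. The step is defined if
$\beta_k>0$ and $\alpha_k>0$. Put
\[
r_k=b-Ax_k,\qquad g_{k+1}=A^Tr_k.
\]
The minimization in \eqref{long} gives $g_{k+1}\perp z_1,\dots,z_k$. The next
lemma is contained in \cite{MH} for positive definite preconditioners. We
include a proof that covers the semidefinite case and excludes breakdown.

\begin{lemma}\label{gradient}
Let steps $1,\dots,k$ be defined, $k\ge0$. Then $(v_j,z_j)=1$ and $(v_j,z_i)=0$
for $i<j\le k$. In particular, $k\le n$. If $g_{k+1}\ne0$, then $\beta_{k+1}>0$
and $\tilde v_{k+1}$ is a nonzero multiple of $g_{k+1}$.
\end{lemma}
\begin{proof}
The scaling \eqref{scale} gives $(v_j,z_j)=1$. If $\beta_{j+1}>0$, then
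$(u_{j+1},Az_i)$ equals $\beta_{j+1}$ for $i=j$ and zero for $i<j$. Induction
in \eqref{short} yields $\tilde v_{j+1}\perp z_1,\dots,z_j$.

The residual $r_k$ lies in the span of $u_1,\dots,u_{k+1}$. Hence
$g_{k+1}=\sum_{j\le k}c_jv_j+c\,\tilde v_{k+1}$, where the last term is absent
if $\beta_{k+1}=0$. Taking inner products with $z_1,z_2,\dots,z_k$ in turn
gives $c_1=\dots=c_k=0$, and the claim follows.
\end{proof}

\begin{remark}
The weights used in \cite{MH} are $P_1=I$ and
$P_k=\operatorname{diag}(\max\{\abs{x_{k-1}},\tol\})$. They cannot give
recovery under \eqref{rcn} alone. If $AA^T=I$, then $r_1=0$ and the run ends at
the minimum norm solution. For some coordinate vector $\xe$ and $e=0$, the
squared error is then at least $1-m/n$, whatever the restricted condition
number.
\end{remark}

\section{FaFLSQR with nested weights}

\subsection{The weight rule}
For $T\subset\{1,\dots,n\}$, let $E_T$ be the diagonal projector onto the
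coordinates in $T$, and let $A_T$ be the corresponding column submatrix. We use
\[
P_k=E_{T_k}+\tol\cdot I,\qquad \emptyset=T_0\subset T_1\subset T_2\subset\cdots,
\]
with a safety parameter $\tol\ge0$. New indices are taken where $\tilde v_k$ is
largest. Their number is proportional to the factor by which the squared
residual lags behind a prescribed geometric decay. In Algorithm~\ref{alg},
$\kappa$ and $\ell$ are positive integers, $\nu\ge0$ is an optional estimate of
$\norm{e}$, and $\delta>0$ is a tolerance. For $\nu=0$, the stopping rule is
the discrepancy principle $\norm{r_k}\le3\delta$.

\begin{algorithm}[ht]
\caption{FaFLSQR with nested weights}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $A,b,\kappa,\ell,\nu,\delta,\tol$
\STATE $k=0$, $x_0=v_0=0$, $\beta_1u_1=b$, $T_0=\emptyset$, $f_0=\norm{b}^2-\nu^2$
\WHILE{$f_k>9\delta^2$}
\STATE $k=k+1$, and compute $\tilde v_k$ by \eqref{short}
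\STATE $\mu_k=\ell\,(1+\frac1{8\kappa})^{k-1}f_{k-1}/f_0$
\STATE form $T_k$ by adding to $T_{k-1}$ the indices of the $\lceil\mu_k\rceil$
largest entries of $\abs{\tilde v_k}$ outside $T_{k-1}$ (all of them, if fewer remain)
\STATE $P_k=E_{T_k}+\tol\cdot I$
\STATE carry out \eqref{scale} and \eqref{long}, and set $f_k=\norm{r_k}^2-\nu^2$
\ENDWHILE
\STATE Output: $x_k$
\end{algorithmic}
\end{algorithm}

Ties are broken arbitrarily. We say that the algorithm has \emph{reached step
$k$} if it has not stopped earlier and $g_1,\dots,g_k\ne0$. The set $T_j$
always contains the index of a largest entry of $\abs{\tilde v_j}$. Thus
Lemma~\ref{gradient} shows that all steps reached are defined.

\subsection{Orthogonality properties}
In general, FaFLSQR provides only the one-sided orthogonality of
Lemma~\ref{gradient}. Nested weights turn it into full orthogonality. Define
\[
\gamma_k=(g_k,P_kg_k)^{1/2},\qquad
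q_k=\frac1{\gamma_k}\begin{bmatrix}E_{T_k}g_k\\ \sqrt{\tol}\,g_k\end{bmatrix},
\qquad J=[\,I,\ \sqrt{\tol}\,I\,].
\]

\begin{theorem}\label{orth}
If Algorithm~\ref{alg} has reached step $k$, then $q_1,\dots,q_k$ are
orthonormal and $Jq_j=\pm z_j$ for $j\le k$. For $\tol=0$, the vectors
$z_1,\dots,z_k$ are themselves orthonormal.
\end{theorem}
\begin{proof}
By Lemma~\ref{gradient}, $v_j=\pm g_j/\gamma_j$, so
$Jq_j=P_jg_j/\gamma_j=\pm z_j$. For $i\le j$, the inclusion $T_i\subset T_j$
gives $\gamma_i\gamma_j(q_i,q_j)=(P_ig_i,g_j)$. This equals $\gamma_j^2$ if
$i=j$. It vanishes if $i<j$, since $g_j\perp z_i$.
\end{proof}

\subsection{Recovery of sparse solutions}
Let $\sigma_1(A_T)\ge\sigma_2(A_T)\ge\cdots$ be the singular values of $A_T$.
Our assumption on the matrix is that, for some $\sigma>0$,
\begin{equation}\label{assA}
\begin{gathered}
\norm{Aw}\ge\sigma\norm{w}\quad\text{for all $L$-sparse }w,\\
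\bigl(\sigma_1(A_T)\cdots\sigma_\kappa(A_T)\bigr)^{1/\kappa}\le\kappa\sigma
\quad\text{whenever }\kappa\le\abs{T}\le L.
\end{gathered}
\end{equation}
It is implied by \eqref{rcn}. Our assumption on the noise is
\begin{equation}\label{assN}
\bigl|\norm{e}^2-\nu^2\bigr|\le\delta^2,\qquad
\abs{(e,Aw)}\le\delta\norm{Aw}\quad\text{for all $L$-sparse }w.
\end{equation}
It always holds with $\nu=0$ and any $\delta\ge\norm{e}$.

\begin{theorem}\label{main}
Let $\xe$ be $s$-sparse, let $0<\delta\le\norm{b}$, and put
\[
\bar k=1+9\kappa\log\Bigl(\Bigl(1+\frac{2\kappa s}{\ell}\Bigr)
\frac{\norm{b}^2}{\delta^2}\Bigr).
\]
Assume \eqref{assA} and \eqref{assN}, and suppose that
\begin{equation}\label{assL}
L\ge163\kappa^2s+19\kappa\ell+\bar k,\qquad
n\sqrt{\tol}\le\frac{\sigma\delta}{100\norm{A}\norm{b}}.
\end{equation}
Then Algorithm~\ref{alg} does not break down, it stops at a step $k\le\bar k$
with $\abs{T_k}\le L-s$, and
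\[
\norm{x_k-\xe}\le5\delta/\sigma.
\]
\end{theorem}

For $\ell=\kappa s$ and $\delta=\varepsilon\norm{b}$, we obtain
\begin{equation}\label{simple}
\bar k=1+9\kappa\log(3/\varepsilon^2),\qquad\text{provided that }
L\ge182\kappa^2s+\bar k.
\end{equation}
If $s$ is unknown, one may take $\ell=1$. This adds at most
$9\kappa\log(\kappa s)$ to $\bar k$. We have not optimized the constants.

\begin{remark}[Outliers and spectral decay]
The number $\kappa$ in \eqref{assA} can be far below the restricted condition
number. Assume the first line of \eqref{assA}, and let $\Gamma,\Gamma_0\ge1$.
Suppose that $\sigma_1(A_T)\le\Gamma\sigma$ and
$\sigma_{r+1}(A_T)\le\Gamma_0\sigma$ for all $\abs{T}\le L$. The geometric mean
is then at most $\Gamma^{r/\kappa}\Gamma_0\sigma$, so any integer
$\kappa\ge\max\{3\Gamma_0,r\log\Gamma\}$ is admissible. If instead
$\sigma_j(A_T)\le\sigma\max\{1,\Gamma j^{-p}\}$ for a fixed $p>0$, Stirling's
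formula shows that one may take $\kappa=O(\Gamma^{1/(1+p)})$.
\end{remark}

\begin{remark}[White noise]
Let $e$ have independent $N(0,\varsigma^2)$ entries, with $n\ge3$ and $L\le n$.
Gaussian concentration and a union bound over the supports show that the second
condition in \eqref{assN} holds for $\delta=3\varsigma\sqrt{L\log n}$ with
probability at least $1-n^{-L}$. If $\nu=\norm{e}$ is known and the other
hypotheses hold, the error is at most $15\varsigma\sqrt{L\log n}/\sigma$, even
though $\norm{e}\approx\varsigma\sqrt m$.
\end{remark}

\subsection{Proof of the recovery theorem}
The difficulty is that indices are never removed, while \eqref{assA} can be
used only as long as $T_k$ is small. We shall bound $\sum_k\mu_k$ independently
of the number of steps. This single estimate controls both the size of $T_k$
and the rate of convergence.

Throughout this subsection, the hypotheses of Theorem~\ref{main} are in force.
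Replacing $A$ by $A/\sigma$ and $\xe$ by $\sigma\xe$, we assume $\sigma=1$.
Thus $\norm{A}\ge1$. Let
\[
h_k=(I-E_{T_k})\xe,\qquad \xi_k=(E_{T_k}g_k,\xe)/\gamma_k,
\]
and let $d_k$ be the distance of $(\xe,0)\in\R^{2n}$ from
$\spn\{q_1,\dots,q_k\}$. Theorem~\ref{orth} gives
\begin{equation}\label{bessel}
d_{k-1}^2-d_k^2=\xi_k^2.
\end{equation}
We first relate these quantities to the residual.

\begin{lemma}\label{error}
Suppose that step $k\ge0$ has been reached and $\abs{T_k}\le L-s$. With
$F=\max\{f_k,9\delta^2\}$,
\[
\max\{\norm{x_k-\xe},\ d_k,\ \norm{h_k}\}\le1.45\sqrt F.
\]
If $f_k>9\delta^2$, then also $(g_{k+1},\xe)\ge f_k/2$.
\end{lemma}
\begin{proof}
Write $x_k=p+\sqrt{\tol}\,w$ with $(p,w)\in\spn\{q_1,\dots,q_k\}$. The vector
$p$ is supported in $T_k$. We begin by showing that $w$ is negligible.

Put $\epsilon_0=n\sqrt{\tol}$ and $\Delta=\norm{A(x_k-p)}$. By \eqref{assL},
$\epsilon_0\le\delta/(100\norm{b})\le0.01$ and
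$\Delta\le\delta\norm{w}/(100\norm{b})$. We have
$\norm{g_j}\le\sqrt n\norm{g_j}_\infty\le\sqrt n\gamma_j$ and $k\le n$. Hence
the lower blocks of $q_1,\dots,q_k$ form a matrix of norm at most $\epsilon_0$,
and $\norm{w}\le\epsilon_0(\norm{p}+\norm{w})$. Moreover,
\[
\norm{p}\le\norm{Ap}\le\norm{Ax_k}+\Delta\le\norm{b}+\norm{w}.
\]
It follows that
\begin{equation}\label{leak}
\norm{w}\le\delta/98,\qquad \Delta\le\delta^2/(9800\norm{b}).
\end{equation}

By \eqref{assN},
$\norm{b}^2\ge\norm{A\xe}^2-2\delta\norm{A\xe}+\norm{e}^2\ge\norm{e}^2-\delta^2$,
so $\norm{e}\le2\norm{b}$. Let $a=\norm{A(\xe-x_k)}$. Since $\xe-p$ is
$L$-sparse,
\[
\abs{(e,A(\xe-x_k))}\le\delta(a+\Delta)+\norm{e}\Delta\le\delta a+\delta^2/3000.
\]
Expanding the squared norm of $r_k=A(\xe-x_k)+e$ now gives
\begin{equation}\label{fa}
\abs{f_k-a^2}\le2\delta a+1.001\delta^2.
\end{equation}
Thus $a\le\delta+(F+2.001\delta^2)^{1/2}\le1.44\sqrt F$. Each of the three
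quantities in the lemma is at most
\[
\norm{\xe-p}+\norm{w}\le a+\Delta+\norm{w}\le1.45\sqrt F,
\]
where the last step uses \eqref{leak}.

If $f_k>9\delta^2$, then \eqref{fa} forces $a\ge\delta$. As $r_k\perp Ax_k$,
\[
2(g_{k+1},\xe)=2(r_k,A(\xe-x_k))=\norm{r_k}^2+a^2-\norm{e}^2
\ge f_k+a^2-\delta^2\ge f_k.\qedhere
\]
\end{proof}

The next lemma shows that large singular values can spoil only a few steps of
the whole run.

\begin{lemma}\label{descent}
Suppose that step $N$ has been reached and $\abs{T_N}\le L$. For all
$1\le k\le N$, with fewer than $\kappa$ exceptions,
\[
\gamma_k\le1.01\,\kappa\,(f_{k-1}-f_k)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\varrho_k$ be the distance of $Az_k$ from $\spn\{Az_1,\dots,Az_{k-1}\}$.
The residual $r_{k-1}$ is orthogonal to this span, and
$\abs{(r_{k-1},Az_k)}=\gamma_k>0$. Therefore $\varrho_k>0$ and
$f_{k-1}-f_k=\gamma_k^2/\varrho_k^2$.

Suppose that $\varrho_k>1.01\kappa$ for $\kappa$ indices. Collect the
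corresponding $q_k$ in a matrix $Q$ with upper and lower blocks $Q'$ and $Q''$.
By Gram--Schmidt orthogonalization, the volume spanned by the columns of $AJQ$
exceeds $(1.01\kappa)^\kappa$. On the other hand,
$AJQ=AE_{T_N}Q'+\sqrt{\tol}\,AQ''$ with $\norm{Q'},\norm{Q''}\le1$. Every step
adds an index unless none remains, so $\kappa\le N\le\abs{T_N}$. For
$j\le\kappa$ we thus have
\[
\sigma_j(AJQ)\le\sigma_j(A_{T_N})+0.01\le1.01\,\sigma_j(A_{T_N}).
\]
By \eqref{assA}, the volume is at most $(1.01\kappa)^\kappa$, a contradiction.
\end{proof}

The part of the solution that has not yet been located is controlled by an
inequality of Hardy type. It charges a bounded amount to each nonzero entry of
$\xe$, however long that entry remains outside $T_k$.

\begin{lemma}\label{hardy}
If $f_0\ge\dots\ge f_N>0$ and $\norm{h_k}^2\le C^2f_k$ for $1\le k\le N$, then
\[
\sum_{k=1}^N\norm{h_k}_1^2\Bigl(\frac1{f_k}-\frac1{f_{k-1}}\Bigr)\le4C^2s.
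\]
\end{lemma}
\begin{proof}
The argument is given in section~\ref{apphardy}.
\end{proof}

\begin{lemma}\label{budget}
Suppose that step $N\ge0$ has been reached, $\abs{T_N}\le L-s$ and
$f_N>9\delta^2$. Then
\[
\Lambda:=\sum_{k=1}^N\mu_k\le16\kappa\ell+144\kappa^2s,\qquad
\mu_{N+1}\le3\ell+18\kappa s.
\]
\end{lemma}
\begin{proof}
Put $\omega_k=\ell(1+\frac1{8\kappa})^{k-1}/f_0$, so that
$\mu_k=\omega_kf_{k-1}$, and let $B=\ell+\Lambda/(8\kappa)$. The sequence $f_k$
is nonincreasing. For any numbers $0\le c_k\le f_k$, summation by parts gives
\[
\sum_{k=1}^N\omega_k(c_{k-1}-c_k)+\omega_{N+1}c_N
=\omega_1c_0+\frac1{8\kappa}\sum_{k=1}^N\omega_kc_k\le B.
\]
We use this with three choices. The first is $c_k=f_k$. The second is
$c_k=(d_k/1.45)^2$, which is allowed by Lemma~\ref{error}. The third is
$c_k=f_{j-1}$ for $k<j$ and $c_k=0$ otherwise. In view of \eqref{bessel}, they
give
\begin{equation}\label{three}
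\sum_{k=1}^N\omega_k(f_{k-1}-f_k)\le B,\qquad
\sum_{k=1}^N\omega_k\xi_k^2\le1.45^2B,\qquad
\mu_j\le B\quad(j\le N+1).
\end{equation}

By the selection rule, every entry of $g_k$ outside $T_k$ has modulus at most
$\gamma_k/\sqrt{\mu_k}$. Lemma~\ref{error} therefore yields
\[
\tfrac12f_{k-1}\le(g_k,\xe)=\gamma_k\xi_k+(g_k,h_k)
\le\gamma_k\Bigl(\abs{\xi_k}+\frac{\norm{h_k}_1}{\sqrt{\mu_k}}\Bigr).
\]
Let $k$ not be one of the exceptions in Lemma~\ref{descent}. Multiply by
$2\omega_k$, and use $\omega_k/\sqrt{\mu_k}=\sqrt{\mu_k}/f_{k-1}$ together with
$(f_{k-1}-f_k)/f_{k-1}^2\le f_k^{-1}-f_{k-1}^{-1}$. We obtain
\[
\mu_k\le2.02\,\kappa\Bigl(\sqrt{\omega_k(f_{k-1}-f_k)}\sqrt{\omega_k\xi_k^2}
+\sqrt{\mu_k}\,\norm{h_k}_1\sqrt{f_k^{-1}-f_{k-1}^{-1}}\Bigr).
\]
By \eqref{three}, the exceptional steps contribute at most $\kappa B$ to
$\Lambda$. Sum over the other steps and apply the Cauchy--Schwarz inequality,
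\eqref{three}, and Lemma~\ref{hardy} with $C=1.45$. Since $2.02\cdot1.45<3$,
\[
\Lambda\le\kappa B+3\kappa\bigl(B+2\sqrt{s\Lambda}\bigr)
=4\kappa\ell+\frac\Lambda2+6\kappa\sqrt{s\Lambda}
\le4\kappa\ell+\frac{3\Lambda}4+36\kappa^2s.
\]
This is the bound on $\Lambda$. Finally, $\mu_{N+1}\le B\le3\ell+18\kappa s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We show by induction that every step $N$ reached satisfies $N\le\bar k$ and
$\abs{T_N}\le L-s$. This is clear for $N=0$. Assume it for $N$, and suppose
that the algorithm does not stop, so that $f_N>9\delta^2$. Lemma~\ref{error}
gives $g_{N+1}\ne0$. Hence step $N+1$ is reached, without breakdown.

By Lemma~\ref{budget} and $f_0\le\norm{b}^2$,
\[
\Bigl(1+\frac1{8\kappa}\Bigr)^N=\frac{\mu_{N+1}f_0}{\ell f_N}
\le\Bigl(1+\frac{2\kappa s}\ell\Bigr)\frac{\norm{b}^2}{\delta^2}.
\]
Since $\log(1+\frac1{8\kappa})\ge\frac1{9\kappa}$, we get $N+1\le\bar k$. The
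same lemma gives
\[
\abs{T_{N+1}}\le N+1+\Lambda+\mu_{N+1}\le\bar k+19\kappa\ell+162\kappa^2s\le L-s.
\]
The induction is complete. The algorithm therefore stops at some $k\le\bar k$,
and Lemma~\ref{error} gives $\norm{x_k-\xe}\le4.35\,\delta$.
\end{proof}

\section{Comparison to other algorithms}

\subsection{Comparison to known sparse solvers}
Conjugate directions on a growing support were proposed by Blumensath and Davies
\cite{BD1,BD2}. For $\tol=0$, Algorithm~\ref{alg} is mathematically a conjugate
gradient pursuit in their sense, with full conjugation and a new rule for the
number of selected indices. With one index per step it would be orthogonal
matching pursuit (OMP). Zhang \cite{Zh} analyzed OMP for arbitrary restricted
condition numbers, but OMP needs at least $s$ steps to locate $s$ entries.
Variants that select several indices \cite{LT} solve a least squares problem on
the whole current support in each step. The recovery guarantees for conjugate
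gradient hard thresholding \cite{BTW} require a restricted condition number
below a fixed constant.

For arbitrary $\kappa$ in \eqref{rcn}, iterative hard thresholding reduces the
error by a fixed factor in $O(\kappa^2)$ steps if $L$ is of order $\kappa^4s$
\cite{JTK}. Axiotis and Sviridenko \cite{AS} lowered this order to $\kappa^2s$.
The closest rate is due to Lin and Xiao \cite{LX}, who obtained the factor
$\kappa$ up to logarithms by combining an accelerated proximal method with
restarts and continuation.

Bound \eqref{simple} has no additional logarithm, and it holds under the weaker
assumption \eqref{assA}. The difference can be decisive. Suppose that every
$A_T$ with $\abs{T}=L$ has one singular value of size $\sigma\sqrt L$, while
the others lie in $[\sigma,2\sigma]$. The restricted condition number is then
$\sqrt L$, and no theorem requiring $L\ge C\kappa^2s$ in \eqref{rcn} applies.
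Condition \eqref{assA} holds with $\kappa=O(\log L)$. At a fixed accuracy,
Theorem~\ref{main} applies with $L$ of order $s\log^2s$ and gives $O(\log s)$
steps.

Two devices in our proof are classical. Orthogonality is combined with a
descent estimate as in the analysis of conjugate gradients by Nemirovsky and
Yudin \cite{NY}. The volume argument is familiar from proofs of superlinear
convergence. The proof depends on the fact that $v_k$ is a multiple of the
gradient, so it does not apply to FLSQR.

\subsection{Lower bounds}
We now allow any algorithm that receives $b$ and the parameters of the problem,
and that accesses $A$ only through adaptively chosen products with $A$ and
$A^T$. All other computation is free.

Derezi\'nski, Epperly and Meyer \cite[Theorem 1.1]{DEM} proved the following
for each $c<1/4$. No randomized algorithm using fewer than
$c\kappa\log(1/\varepsilon)$ products attains a relative residual $\varepsilon$
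with probability $5/6$ for all $\kappa$, all $\varepsilon$ and all square
systems of condition number at most $\kappa$. Such systems satisfy \eqref{rcn}
at every order, with $s=n$. Thus the iteration count in \eqref{simple} is
optimal, as a uniform bound, up to a constant factor.

It remains to ask whether the order $\kappa^2s$ is needed. For deterministic
algorithms the answer has a short proof.

\begin{theorem}\label{lowerdet}
Let $L+s\le\kappa^2s/8$. For every deterministic algorithm using at most
$s/2-2$ products, there is a problem \eqref{problem} satisfying \eqref{rcn},
with $e=0$ and an $s$-sparse $\xe\ne0$, on which the output $\hat x$ has
$\norm{\hat x-\xe}\ge\norm{\xe}/\sqrt2$.
\end{theorem}
\begin{proof}
Let $m=n=2(L+s)$ and $b=(1,\dots,1)^T$, and run the algorithm on the identity
matrix. Let $\mathcal W$ be spanned by $b$, the vectors multiplied, and the
output. Then $\dim\mathcal W\le s/2$. The polytope
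\[
\{x\in[0,2n/s]^n:\ x-b\perp\mathcal W\}
\]
contains $b$. Take a vertex $x$. At most $s/2$ of its entries lie strictly
between the bounds. Its entries sum to $n$, so at most $s/2$ of them equal
$2n/s$. Hence $x$ is $s$-sparse and $n^2/s\le\norm{x}^2\le2n^2/s$.

Put $h=x-b$ and $A=I-hh^T/\norm{h}^2$. Then $Ax=b$. Since $A=A^T$ is the
identity on $\mathcal W$, the algorithm returns the same $\hat x$ for $A$. As
$\hat x-b\perp h$,
\[
\norm{\hat x-x}^2\ge\norm{h}^2=\norm{x}^2-n\ge\norm{x}^2/2.
\]
Outside any set $T$ with $\abs{T}\le L$, the vector $h$ has at least $n/2$
entries equal to $-1$. For $w$ supported in $T$, this gives
\[
\norm{w}^2\ge\norm{Aw}^2\ge\frac{\norm{(I-E_T)h}^2}{\norm{h}^2}\norm{w}^2
\ge\frac s{4n}\norm{w}^2\ge\kappa^{-2}\norm{w}^2.\qedhere
\]
\end{proof}

One random product would reveal the matrix in this example. A different
construction shows that randomization does not remove the obstacle.

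\begin{theorem}\label{lowerrand}
There are absolute constants $c,\kappa_0>0$ with the following property. Let
$\kappa\ge\kappa_0$, $0<\varepsilon\le1/2$, $L\le c\kappa^2s$ and
\[
1\le k\le\frac{c\,s}{\kappa^2\log(\kappa s/\varepsilon)}.
\]
For every randomized algorithm using at most $k$ products, there is a problem
\eqref{problem} satisfying \eqref{rcn}, with $\norm{e}\le\varepsilon\norm{b}$
and an $s$-sparse $\xe\ne0$, on which $\norm{\hat x-\xe}\ge\norm{\xe}/2$ with
probability at least $3/4$.
\end{theorem}
\begin{proof}
The construction and its analysis are given in section~\ref{applower}.
\end{proof}

To compare the two sides, fix an integer $\kappa\ge\kappa_0$, put
$\varepsilon=1/(40\kappa)$, and let $s$ be large. Under \eqref{rcn} and
$\norm{e}\le\varepsilon\norm{b}$ we have $\norm{b}\le2\kappa\sigma\norm{\xe}$.
If $L\ge183\kappa^2s$, FaFLSQR therefore attains a relative error of at most
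$1/4$ with $O(\kappa\log\kappa)$ products, independently of $s$, $m$ and $n$.
If $L\le c\kappa^2s$, every algorithm needs at least $c_\kappa s/\log s$
products in the worst case, where $c_\kappa>0$ depends only on $\kappa$.

\subsection{Computational cost}
\paragraph*{Matrix-vector multiplications}
Each step of Algorithm~\ref{alg} uses one product with $A$ and one with $A^T$.

\paragraph*{Recurrences and weights}
The recurrences are those of \cite{MH}. The residual norm is available from the
projected problem, and the new indices can be selected in $O(n)$ operations.

\paragraph*{Storage}
For $\tol=0$, the vectors $z_j$ are $L$-sparse under the hypotheses of
Theorem~\ref{main}. After $k$ steps, the two stored bases then occupy
$O(k(m+L))$ numbers instead of $O(k(m+n))$.

\section{Conclusions}
With nested diagonal weights, one run of FaFLSQR recovers sparse solutions
stably under \eqref{assA}--\eqref{assL}. The number of iterations has the
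optimal order. The order $\kappa^2s$ at which conditioning is assumed cannot be
lowered by more than a constant factor for any method whose number of products
is independent of $s$.

The assumptions require small sets of columns to be quantitatively independent.
They give little information when neighboring columns are nearly parallel, as
in deblurring on very fine grids. We have not studied rounding errors or
carried out numerical experiments. These are natural next steps, together with
an adaptive choice of $\kappa$ and extensions to group sparsity and low rank.

\section{Appendix}

\subsection{Proof of Lemma~\ref{hardy}}\label{apphardy}
For each nonzero entry of $h_1$, let $a_i$ be its modulus, and let $t_i$ be the
last $k\le N$ for which it is present in $h_k$. Number these entries, of which
there are at most $s$, so that $t_1\ge t_2\ge\cdots$. Put
$W_j=a_1^2+\dots+a_j^2$ and $W_0=0$. Then $W_j\le\norm{h_{t_j}}^2\le C^2f_{t_j}$.
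Expanding the squares, we find that the sum in the lemma equals
\[
\sum_{i,j}a_ia_j\Bigl(\frac1{f_{\min\{t_i,t_j\}}}-\frac1{f_0}\Bigr)
\le C^2\sum_{i,j}\frac{a_ia_j}{\max\{W_i,W_j\}}.
\]
Use $2a_ia_j\le a_i^2\sqrt{W_j/W_i}+a_j^2\sqrt{W_i/W_j}$ and symmetry. Since
$a_j^2=W_j-W_{j-1}$, the last double sum is at most
\[
\sum_i\sqrt{W_i}\sum_j\frac{W_j-W_{j-1}}{\sqrt{W_j}\max\{W_i,W_j\}}
\le\sum_i\sqrt{W_i}\int_0^\infty\frac{dt}{\sqrt t\,\max\{W_i,t\}}\le4s.
\]
\qed

\subsection{Proof of Theorem~\ref{lowerrand}}\label{applower}
We hide a sparse vector near the null space of a Gaussian matrix. Kelner,
Koehler, Meka and Rohatgi \cite{KKMR} used a model of this kind for conditional
hardness results. Change-of-measure bounds for adaptive products appear in
\cite{SER}, and lower bounds for first-order methods through scalar Gaussian
observations appear in \cite{CMW}. The notation in this subsection is
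independent of section 3.

Put $c_1=10^{-7}$ and
\[
t=(48/\kappa)^2,\qquad n=\lceil16s/t\rceil,\qquad m=\lfloor c_1s/t\rfloor,
\qquad \tau=\varepsilon\sqrt t/4.
\]
We take $c$ small and $\kappa_0$ large. The hypotheses then ensure that
$t\le1/16$, $k+1<m$,
\begin{equation}\label{ksmall}
(k+1)\log(\kappa s/\varepsilon)\le st/2000,
\end{equation}
and that $s$, $m$ and $st$ exceed any prescribed absolute constant.

\smallskip\noindent\emph{Step 1: the random problem.}
Fix $b\in\R^m$ with $\norm{b}^2=t$. Let $x$ have independent entries, equal to
$s^{-1/2}$ and to $-s^{-1/2}$ with probability $p/2$ each and zero otherwise,
where $p=s/(2n)$. Given $x$, draw $A$ and $e$ with independent centered
Gaussian entries of variances $1/m$ and $\tau^2/m$, conditioned on $Ax+e=b$.
Call this law $\mathcal P$.

By Chebyshev's inequality, with probability at least $0.99$,
\begin{equation}\label{goodx}
1/4\le\norm{x}^2\le1,
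\end{equation}
and then $x$ is $s$-sparse. Given such an $x$, the vector $e$ is Gaussian with
mean $\tau^2b/(\norm{x}^2+\tau^2)$ and covariance at most $\tau^2I/m$. Hence
$\norm{e}\le4\tau=\varepsilon\norm{b}$ with probability at least $0.99$.

For $w=w_\perp+\zeta x/\norm{x}$ with $w_\perp\perp x$, we may write
\[
Aw=Gw_\perp+\zeta(b-e)/\norm{x},
\]
where $G$ has independent $N(0,1/m)$ entries and is independent of $(x,e)$. We
use the restricted isometry theorem for Gaussian matrices \cite{BDDW} in the
following form. If $n/m$ is bounded, there is $c_0>0$ such that all submatrices
with at most $c_0m$ columns have singular values in $[1/2,2]$, with probability
tending to one as $m\to\infty$. Apply it to $G$ and to its projection onto
$(b-e)^\perp$.

Our choice of constants allows us to assume $L+s\le c_0m$. If $w$ is
$L$-sparse, then $w_\perp$ is $(L+s)$-sparse, and therefore
\[
\norm{w_\perp}\le2\norm{Aw},\qquad
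\abs{\zeta}\sqrt t/2\le\norm{Aw}+2\norm{w_\perp}\le5\norm{Aw},\qquad
\norm{Aw}\le4\norm{w}.
\]
Thus \eqref{rcn} holds with $\sigma=\sqrt t/12$. Altogether, the problem with
$\xe=x$ is admissible with probability at least $0.9$.

By averaging, it now suffices to show that every deterministic algorithm has
error at least $\norm{x}/2$ with $\mathcal P$-probability at least $0.9$.

\smallskip\noindent\emph{Step 2: the answers.}
After adding products and discarding components that are already known, we may
assume that the algorithm makes $k+1$ rounds. Round $j$ computes $A^Tu_j$ and
then $Az_j$. The $u_j$ are orthonormal, the $z_j$ are orthonormal, and the
output lies in the span of the $z_j$.

At any moment, let $U$ and $Z$ contain the vectors used so far, and put
\[
\Pi=I-UU^T,\quad \Pi'=I-ZZ^T,\quad x'=\Pi'x,\quad d=\norm{x'}^2+\tau^2,\quad
y=\sqrt m\,\Pi(b-AZZ^Tx).
\]
Without the conditioning on $Ax+e=b$, the unexplored block $W=\sqrt m\,\Pi A\Pi'$
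would be standard Gaussian on the ranges of $\Pi$ and $\Pi'$, given the
answers. The only part of that condition involving $W$ or $\Pi e$ is
$Wx'+\sqrt m\,\Pi e=y$. Given $x$ and the answers, $W$ therefore has mean
$yx'^T/d$. In an orthonormal basis of the range of $\Pi$, its rows are
independent with covariance $\Pi'-x'x'^T/d$. This has two consequences.
\begin{itemize}
\item The new information in $A^Tu$ is $g=W^Tu$. It is Gaussian with mean
$\theta x'$ and covariance $\Pi'-x'x'^T/d$, where $\theta=(u,y)/d$. This
product decreases $\norm{y}^2$ by $d^2\theta^2$.
\item The new information in $Az$ is $h=Wz$. It is Gaussian with mean
$\alpha y/d$ and covariance $(1-\alpha^2/d)\Pi$, where $\alpha=(z,x)$. This
product replaces $y$ by $y-\alpha h$, and
$\E\norm{y-\alpha h}^2\le\norm{y}^2+m\alpha^2$.
\end{itemize}

Let $\Phi$ be $\norm{y}^2$ plus the sum of $d^2\theta^2$ over all past products
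with $A^T$. We halt the experiment
\begin{enumerate}
\item[(i)] at the start, if \eqref{goodx} fails;
\item[(ii)] just before a product $Az$ that would make $\norm{Z^Tx}^2>t$;
\item[(iii)] as soon as $\Phi>100mt$.
\end{enumerate}
In the halted experiment, $\Phi+m(t-\norm{Z^Tx}^2)$ is a nonnegative
supermartingale with initial value $2mt$. By the maximal inequality, (iii) has
probability at most $0.02$. For all products performed, we have $d\ge1/8$ and
$\sum\theta^2\le6400mt\le s$.

If the experiment is never halted, then
$\norm{\hat x-x}^2\ge\norm{x}^2-t\ge\norm{x}^2/4$. It remains to show that (ii)
has probability at most $0.04$.

\smallskip\noindent\emph{Step 3: a reference law.}
Under $\mathcal P$, record before each answer $g$ the integer $\hat\theta_j$
obtained by rounding $\theta$ towards zero. Define a second law $\mathcal Q$ as
follows. The vector $x$ has the same distribution as before. Independently of
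$x$, the numbers $\hat\theta_j$ are drawn successively, each uniformly among
the integers with $\hat\theta_1^2+\dots+\hat\theta_j^2\le s$. The answers in
round $j$ are
\[
g=\Pi'Y_j,\qquad Y_j=\hat\theta_jx+\tilde g_j,\qquad h=\Pi\tilde h_j,
\]
with independent standard Gaussian vectors $\tilde g_j$ and $\tilde h_j$. The
halting rule is the same function of $x$ and the answers.

We bound the Kullback--Leibler divergence $D$ of the halted record under
$\mathcal P$ from that under $\mathcal Q$ by the chain rule. The formula for
the divergence of Gaussian laws shows that a product with $A^T$, including its
recorded integer, contributes at most
\[
\log(3s)+\tfrac12+\tfrac12\log(2/\tau^2)\le\log(\kappa s/\varepsilon).
\]
For a product with $A$, we have $\alpha^2/d\le8t\le1/2$. Since
$-v-\log(1-v)\le v^2$ for $0\le v\le1/2$, its contribution is at most
\[
\frac{\alpha^2\norm{y}^2+m\alpha^4}{2d^2}\le3232\,mt\,\alpha^2.
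\]
The numbers $\alpha^2$ sum to at most $t$. By \eqref{ksmall},
\begin{equation}\label{KL}
D\le st/2000+3232\,c_1st\le st/1000.
\end{equation}

\smallskip\noindent\emph{Step 4: the probability of (ii).}
Under $\mathcal Q$, let the algorithm run to the end, and fix the vector
$\hat\theta$. The matrix $Z$ is a function of the $Y_j$ and $\tilde h_j$. Given
these vectors, the entries of $x$ are independent. Let $\bar x$ be their
conditional mean.

A sufficient statistic for $\chi=\sqrt s\,x_i\in\{0,\pm1\}$ is $Y=\rho\chi$
plus a standard Gaussian variable, where $\rho=\norm{\hat\theta}/\sqrt s\le1$.
Writing $\E_0$ for the expectation over a standard Gaussian $Y$, we obtain from
Bayes' formula
\[
\E\bigl(\E[\chi\mid Y]^2\bigr)
=\E_0\frac{p^2\exp(-\rho^2)\sinh^2(\rho Y)}{1-p+p\exp(-\rho^2/2)\cosh(\rho Y)}
\le\frac{p^2\sinh(\rho^2)}{1-p}\le2p^2.
\]
Thus $X=s\norm{\bar x}^2$ is a sum of independent variables in $[0,1]$, with
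$\E X\le2np^2\le st/32$. Hence $\E\exp X\le\exp(st/16)$, and
\[
\mathcal Q\bigl(\norm{\bar x}^2>t/4\bigr)\le\exp(-3st/16).
\]

Conditionally on the $Y_j$ and $\tilde h_j$, Hoeffding's lemma gives
$\E\exp\bigl((v,x-\bar x)\bigr)\le\exp(\norm{v}^2/(2s))$ for every $v$. Take
$v=\sqrt{s/2}\,Z\tilde g$ and average over a standard Gaussian
$\tilde g\in\R^{k+1}$. This yields
$\E\exp(s\norm{Z^T(x-\bar x)}^2/4)\le2^{(k+1)/2}$, so
\[
\mathcal Q\bigl(\norm{Z^T(x-\bar x)}^2>t/4\bigr)\le2^{(k+1)/2}\exp(-st/16).
\]

Event (ii) implies $\norm{Z^Tx}^2>t$ for the complete run, and therefore one of
the two events just estimated. By \eqref{ksmall}, its $\mathcal Q$-probability
is at most $\exp(-st/20)$. For any event $\mathcal E$ of the halted record, the
data processing inequality gives
\[
\mathcal P(\mathcal E)\log\frac1{\mathcal Q(\mathcal E)}\le D+\log2.
\]
With \eqref{KL}, event (ii) has $\mathcal P$-probability at most
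$0.02+20\log2/(st)\le0.04$. \qed

\begin{thebibliography}{99}
\bibitem{AS} K. Axiotis and M. Sviridenko, \emph{Iterative hard thresholding
with adaptive regularization: sparser solutions without sacrificing runtime},
Proc. ICML, 2022.
\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, \emph{A
simple proof of the restricted isometry property for random matrices}, Constr.
Approx., 28 (2008).
\bibitem{BTW} J. D. Blanchard, J. Tanner, and K. Wei, \emph{CGIHT: conjugate
gradient iterative hard thresholding for compressed sensing and matrix
completion}, Inf. Inference, 4 (2015).
\bibitem{BD1} T. Blumensath and M. E. Davies, \emph{Gradient pursuits}, IEEE
Trans. Signal Process., 56 (2008).
\bibitem{BD2} T. Blumensath and M. E. Davies, \emph{Stagewise weak gradient
pursuits}, IEEE Trans. Signal Process., 57 (2009).
\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, \emph{The estimation error
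of general first order methods}, Proc. COLT, 2020.
\bibitem{CG} J. Chung and S. Gazzola, \emph{Flexible Krylov methods for
$\ell_p$ regularization}, SIAM J. Sci. Comput., 41 (2019).
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, \emph{The
matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.
\bibitem{GNS} S. Gazzola, J. G. Nagy, and M. Sabat\'e Landman,
\emph{Iteratively reweighted FGMRES and FLSQR for sparse reconstruction}, SIAM
J. Sci. Comput., 43 (2021).
\bibitem{GW} S. Gazzola and Y. Wiaux, \emph{Fast nonnegative least squares
through flexible Krylov subspaces}, SIAM J. Sci. Comput., 39 (2017).
\bibitem{JTK} P. Jain, A. Tewari, and P. Kar, \emph{On iterative hard
thresholding methods for high-dimensional M-estimation}, Proc. NIPS, 2014.
\bibitem{KKMR} J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, \emph{Lasso with
latents: efficient estimation, covariate rescaling, and
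computational-statistical gaps}, Proc. COLT, 2024.
\bibitem{LX} Q. Lin and L. Xiao, \emph{An adaptive accelerated proximal
gradient method and its homotopy continuation for sparse optimization}, Comput.
Optim. Appl., 60 (2015).
\bibitem{LT} E. Liu and V. N. Temlyakov, \emph{The orthogonal super greedy
algorithm and applications in compressed sensing}, IEEE Trans. Inform. Theory,
58 (2012).
\bibitem{MH} E. Miku\v{s}ov\'a and I. Hn\v{e}tynkov\'a, \emph{Fast Flexible
LSQR with a hybrid variant for efficient large-scale regularization},
arXiv:2506.19666, 2025.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and
Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{OS} L. Onisk and M. Sabat\'e Landman, \emph{Iterative refinement and
flexible iteratively reweighed solvers for linear inverse problems with sparse
solutions}, arXiv:2502.02303, 2025.
\bibitem{PS} C. C. Paige and M. A. Saunders, \emph{LSQR: an algorithm for
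sparse linear equations and sparse least squares}, ACM Trans. Math. Software, 8
(1982).
\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht, \emph{Tight query
complexity lower bounds for PCA via finite sample deformed Wigner law}, Proc.
STOC, 2018.
\bibitem{Zh} T. Zhang, \emph{Sparse recovery with orthogonal matching pursuit
under RIP}, IEEE Trans. Inform. Theory, 57 (2011).
\end{thebibliography}

\end{document}
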